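# How many hidden units does BIC select when the bound on the weights is too small?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistency of information criteria for the number of hidden units of a multilayer perceptron (MLP) is usually obtained by confining the parameters to a compact set that contains the true network. We determine what these criteria select when a true hidden unit lies outside the set. For logistic units, the selected number of units grows like an explicit power of the sample size. With one input, or with free biases and standard Gaussian inputs in any dimension, we obtain its exact asymptotic equivalent. The constant involves a Szegő-type geometric mean of the input density. It depends on a single true unit, and not on the true number of units.

## 1 Introduction

When an MLP has redundant hidden units and unrestricted parameters, the likelihood ratio statistic diverges (Fukumizu [2]). Rynkiewicz [1] therefore bounds the parameters, and gives conditions under which criteria such as BIC estimate the true number of hidden units consistently. That paper and its sequel [3] assume that the chosen compact set contains a true parameter. But the set is fixed before the data are seen. What does the criterion estimate if the bound was too small?

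Networks with bounded weights are still universal approximators (Stinchcombe and White [4]), so the criterion may compensate by adding units. Approximation theory relates accuracy to the number of units and the size of the parameters, in the worst case over a class of functions (see Barron [5] and, recently, Li et al. [6]). For autoregressions fitted to an ARMA process, the selected order grows logarithmically [7]. We know of no corresponding result for the selected architecture of an MLP.

We show that the growth is polynomial, and we compute it. For example, suppose that the output weights are bounded, that the input weights satisfy $\|w\|\le W$, and that the steepest true unit has $\|w^0\|=\rho W$ with $\rho>1$. With standard Gaussian inputs, BIC selects
$$\hat k\sim K\,(n/\log n)^{\frac{\rho-1}{\rho+1}}$$
hidden units, with an explicit $K$, even if the true network has only one.

The proof shows that the number of units acts as a penalty on the total mass of the output weights, which is the variation of [5, 8]. We then find the exact asymptotic error of approximation for a given variation. The analytic tools are classical: harmonic measure as the exponent of analytic continuation [9], outer functions in extremal problems of Szegő's type [10], and Carleman's contour formula [11].

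## 2 The model

### 2.1 A true regression function outside the parameter set

Let $\phi(z)=1/(1+e^{-z})$. For $x\in\mathbb R^d$, an MLP with $k$ hidden units is
$$F_\theta(x)=\beta+\sum_{j=1}^k a_j\phi(b_j+w_j^Tx).$$
Fix $A,W\in(0,\infty)$ and $B\in(0,\infty]$. A unit is *admissible* if $(b,w)$ belongs to
$$\mathcal E=\{(b,w):\ b^2/B^2+\|w\|^2/W^2\le1\}.$$
Let $\Theta_k$ be the set of parameters with $|\beta|\le A$, all $|a_j|\le A$, and all units admissible. It is compact if $B<\infty$. If $B=\infty$, the biases are free.

The true regression function is
$$F^0(x)=\beta^0+\sum_{j=1}^{k^0}a_j^0\phi(b_j^0+{w_j^0}^Tx),\qquad a_j^0\ne0,\quad w_j^0\neq0,$$
and its parameters need not satisfy the bounds.

Put $\nu=\arctan(\pi/B)\in[0,\pi/2)$. The *index* of an admissible unit is $1$. The index of any other unit is the solution $\omega\in(0,1)$ of
$$\frac{b^2}{B^2}\,\frac{\tan^2\nu\omega}{\tan^2\nu}+\frac{\|w\|^2}{W^2}\,\frac{\sin^2\nu\omega}{\sin^2\nu}=1.\tag{1}$$
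It is continuous in $(B,b,w)$ and nonincreasing in $|b|$ and $\|w\|$. For $B=\infty$, every formula is understood as its limit when $B\to\infty$. Thus (1) becomes $\omega=W/\|w\|$. We write $\omega_j$ for the index of the $j$th true unit.

### 2.2 Likelihood of the model

We observe i.i.d. pairs with $Y_m=F^0(X_m)+\varepsilon_m$, $1\le m\le n$. The input has density $q$. The noise is $\mathcal N(0,\sigma^2)$, independent of the input, and $\sigma^2$ is known. Up to a term free of $\theta$, the log-likelihood is
$$l_n(\theta)=-\frac1{2\sigma^2}\sum_{m=1}^n\big(Y_m-F_\theta(X_m)\big)^2 .$$
We write $\|f\|_2^2=\int f^2q$ and $\|f\|_n^2=n^{-1}\sum_m f(X_m)^2$.

## 3 The architecture selected by the criterion

Let $\hat k$ be a maximizer over $k\ge1$ of
$$T_n(k)=\sup\{l_n(\theta):\theta\in\Theta_k\}-\lambda_nk.$$
Let $\hat F=F_{\hat\theta}$, where $\hat\theta\in\Theta_{\hat k}$ attains the supremum to within $1$. We assume the following.

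- **H-1:** $C^{-1}e^{-C\|x\|^2}\le q(x)\le Ce^{-\|x\|/C}$ for some $C$.
- **H-2:** $\omega:=\omega_1<1$, and $\omega_j>\omega$ for $j\ge2$.
- **H-3:** $\lambda_n>0$ and $\log\lambda_n=o(\log n)$.

Gaussian densities satisfy H-1. Assumption H-2 says that some true unit is not admissible and that the smallest index is attained only once. Assumption H-3 covers AIC and BIC, for which $\lambda_n=\frac{d+2}2\log n$.

Put $e=w_1^0/\|w_1^0\|$, and let $q_e$ be the density of $e^TX$. Define
$$Z(\xi)=\frac{\pi\sinh\nu\xi}{W\sin\nu},\qquad \kappa(\xi)=\frac{\cosh\nu(\xi-i)}{W}.$$
By (1), there is a unique real $u_0$ such that $\xi_0=u_0+i\omega$ satisfies $Z(\xi_0)=(-b_1^0+i\pi)/\|w_1^0\|$. Set
$$a_*=\frac{a_1^0}{\|w_1^0\|\,\kappa(\xi_0)},\qquad P(u)=\frac{\sin\pi\omega}{2\,(\cosh\pi(u-u_0)-\cos\pi\omega)},\qquad Q(u)=\frac{|\kappa(u)|^2q_e(Z(u))}{Z'(u)},$$
$$S=\exp\Big(\frac1{1-\omega}\int_{\mathbb R}P\log(PQ)\,du\Big),\qquad \alpha=\frac{\omega}{1-\omega},\qquad \gamma=\frac{1-\omega}{1+\omega}.$$

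**Theorem 3.1.** *Assume H-1, H-2 and H-3. The following statements hold in probability.*

*(i) $\log\hat k/\log n\to\gamma$ and $\log\|\hat F-F^0\|_n^2/\log n\to\gamma-1$.*

*(ii) Suppose that $d=1$, or that $B=\infty$ and $e^TX$ is independent of $X-(e^TX)e$. Then*
$$\hat k\sim\frac{\omega|a_*|}{A}\left(\frac{8\pi^2A|a_*|S}{\sigma^2}\,\frac n{\lambda_n}\right)^{\gamma},\qquad \|\hat F-F^0\|_n^2\sim\frac{\sigma^2\lambda_n\hat k}{\alpha\, n}.$$

*(iii) If $B=\infty$, then $\hat k\,(\lambda_n/n)^\gamma$ is bounded away from $0$ and $\infty$, without any independence assumption.*

The parameter set of [1] also excludes small input weights. The growth remains polynomial under this constraint.

**Proposition 3.2.** *Assume H-1, H-2 and H-3, and require in addition that $\|w_j\|\ge\eta$ in $\Theta_k$, where $0<\eta<W$. For some $c>0$, we have $n^c\le\hat k\le n^{1-c}$ with probability tending to $1$.*

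**Remark.** Take $B=\infty$, $X\sim\mathcal N(0,I_d)$ and $F^0(x)=a\,\phi(2Wx_1)$. Then $\omega=1/2$, and (ii) gives
$$\hat k\sim\frac{|a|}{4A}\left(\sqrt{\frac\pi2}\;\frac{A|a|\,e^{-\pi^2/(8W^2)}}{W\sigma^2}\;\frac n{\lambda_n}\right)^{1/3}.$$
Adding any number of less steep units to $F^0$ leaves this equivalent unchanged.

The criterion does measure the error in the bound. In case (ii), the ratio of the numbers selected with penalties $\lambda_n$ and $2\lambda_n$ tends to $2^\gamma$. For $B=\infty$, this gives a consistent estimator of $\max_j\|w_j^0\|=W(1+\gamma)/(1-\gamma)$.

**Outline of the proof.** Let $\mathcal C(V)$ be the set of functions $\int_{\mathcal E}\phi(b+w^Tx)\,d\mu(b,w)$, where $\mu$ is a signed measure of total variation at most $V$. Since $\phi(z)+\phi(-z)=1$, we have $F_\theta\in\mathcal C(A(k+2))$ for $\theta\in\Theta_k$. Put
$$\Gamma=8\pi^2(1-\omega)|a_*|^2S\,(\omega|a_*|)^{2\alpha},\qquad G_0=S^{(1-\omega)/2}.$$
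In case (ii), Sections 3.2 and 3.3 show that the squared distance from $F^0$ to $\mathcal C(V)$ is equivalent to $\Gamma V^{-2\alpha}$. Both bounds use a large frequency $\Lambda$ and the relations
$$V(\Lambda):=\omega|a_*|G_0e^{(1-\omega)\Lambda},\qquad \Gamma\,V(\Lambda)^{-2\alpha}=8\pi^2(1-\omega)|a_*|^2G_0^2e^{-2\omega\Lambda}.\tag{2}$$
Section 3.4 transfers these bounds to the penalized likelihood.

The positive constants $c,C$ never depend on $n$, $V$ or $\Lambda$. They may depend on the auxiliary parameters $\delta$ and $\epsilon$, whereas the constants in $O(\delta)$ and $O(\epsilon)$ do not.

### 3.1 Reparameterization of a unit by its pole

The function $\phi$ has simple poles of residue $1$ at the points $i\pi j$, $j$ odd. It is bounded at any fixed distance from them, and
$$\phi(z)-\frac12=\sum_{j\ge1\text{ odd}}\Big(\frac1{z-i\pi j}+\frac1{z+i\pi j}\Big).\tag{3}$$
A one-dimensional unit $\phi(b+vt)$ with $v\ne0$ has its poles at $-b/v+ij\pi/|v|$. We call the pole with $j=1$ its *first pole*.

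Let $y_*=\pi/(2\nu)>1$. The map $Z$ sends the strip $|\Im\xi|<y_*$ conformally onto the plane, slit along two imaginary half-lines if $B<\infty$. Define the *level* $\operatorname{lev}z=\Im Z^{-1}(z)$, with value $\pm y_*$ on the slits. For $0<y<y_*$, the set $\{\operatorname{lev}\ge y\}$ is the epigraph of
$$h_y(t)=\Big(\frac{\pi^2\sin^2\nu y}{W^2\sin^2\nu}+t^2\tan^2\nu y\Big)^{1/2}.$$
This formula has three consequences.

- **(G1)** A unit is admissible exactly when its first pole has level at least $1$. Its other poles in the upper half-plane then have level at least $1+c$, since $3h_1\ge h_{1+c}$. For a unit that is not admissible, the level of the first pole is the index.
- **(G2)** The set $\{\operatorname{lev}\ge y\}$ is stable under upward translations and under dilations of ratio at least $1$.
- **(G3)** Fix $0<y<y'<y_*$. If $\operatorname{lev}z\le y$ and $\operatorname{lev}z'\ge y'$, then $|z-z'|\ge c\max(|\Im z|,\Im z')$. Indeed, $h_y$ is Lipschitz and $\inf h_{y'}/h_y>1$.

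Now introduce the units with complex parameter
$$\phi_\xi(t)=\phi\Big(i\pi+\frac{t-Z(\xi)}{\kappa(\xi)}\Big).$$
For real $u$, the unit $\phi_{u+i}(t)=\phi\big((Wt-B\sinh\nu u)/\cosh\nu u\big)$ is real and admissible. By the addition formula for $\sinh$, the poles of $\phi_\xi$ are
$$p_j(\xi)=Z(\xi)+i\pi(j-1)\kappa(\xi)=\rho_jZ(\xi-i+iy_j),\qquad j\text{ odd},\tag{4}$$
where
$$y_j=\frac{\arctan(j\pi/B)}{\nu},\qquad \rho_j=\Big(\frac{B^2+j^2\pi^2}{B^2+\pi^2}\Big)^{1/2}\ge1 .$$
Note that $1=y_1<y_3<\dots<y_*$ and $y_{-j}=-y_j$.

We also use outer functions [13, Chapter II]. Let $f$ be a bounded positive function on $\mathbb R$ whose logarithm is integrable against the Poisson kernel of a strip $0<\Im\xi<y$. The *outer function of $f$* is bounded, holomorphic and zero-free in this strip. Its log-modulus is the Poisson integral of $\log f$ on the lower edge and $0$ on the upper edge. Its boundary moduli are $f$ and $1$ almost everywhere.

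For $y=1$, the Poisson kernels at $\xi_0$ are $P(u)$ on the lower edge and $|P(u+i)|$ on the upper edge. Their masses are $1-\omega$ and $\omega$. Fix $\nu'\in(2\nu,\pi)$. By H-1, $Q$ is bounded and
$$|\log(PQ)(u)|\le Ce^{\nu'|u|}.\tag{5}$$
Hence $0<S<\infty$, and the outer function of $\sqrt{PQ}$ in this strip has modulus $G_0$ at $\xi_0$.

### 3.2 Lower bound for the approximation error

The lower bound must hold in a region that the sample fills. Put $L_n=\sqrt{\log n}/\log\log n$.

**Lemma 3.3.** *Let $d=1$ and assume H-1 and H-2. If $V_n\to\infty$, $V_n\le n^3$ and $F_n\in\mathcal C(V_n)$, then*
$$\liminf_n\ V_n^{2\alpha}\int_{|t|\le L_n/2}(F_n-F^0)^2q\,dt\ \ge\ \Gamma .$$

*Proof.* We may take $e=1$. For small $\delta>0$, let $G$ be the outer function of $\sqrt{PQ}$ in the strip of height $1+3\delta$, multiplied by $\exp(-\delta\cosh\nu'(\xi-i/2))$. This factor has modulus at most $\exp(-ce^{\nu'|\Re\xi|})$ in the strip. Thus $|G|^2\le PQ$ on $\mathbb R$. Since $PQ$ is bounded, $|G|\le1+O(\delta)$ for $\Im\xi\ge1$. By (5) and dominated convergence, $|G(\xi_0)|\to G_0$ as $\delta\to0$.

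Consider the linear functional
$$\mathcal L(f)=\int_{\mathbb R}f(Z(u))\,e^{i\Lambda u}\,\frac{G(u)Z'(u)}{\kappa(u)}\,du .$$
The ratio $Z'/\kappa$ is bounded in the strip, so the decay of $G$ justifies the contour shifts below.

By H-2, the only pole of $F^0\circ Z$ in $0\le\Im\xi\le\omega+c$ is $\xi_0$. Therefore
$$\mathcal L(F^0)=2\pi i\,a_*G(\xi_0)e^{i\Lambda\xi_0}+O(e^{-(\omega+c)\Lambda}).\tag{6}$$

Next let $f(t)=\phi(b+vt)$ be admissible, with first pole $\zeta$. Choose $y\in\{1+\delta,1+2\delta\}$ with $|y-\operatorname{lev}\zeta|\ge\delta/2$. By (G1) and (G3), all poles of $f$ are at distance at least $c/|v|$ from the curve $\{\operatorname{lev}=y\}$. So $|f|\le C$ on this curve, uniformly over admissible units.

Shift the contour to height $y$. The new integral is $O(e^{-(1+\delta)\Lambda})$. The only pole that can be crossed is $\xi_1=Z^{-1}(\zeta)$, and then $1\le\Im\xi_1\le1+2\delta$. Its contribution has modulus
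$$2\pi e^{-\Lambda\Im\xi_1}|G(\xi_1)|\,\frac{\Im Z(\xi_1)}{\pi|\kappa(\xi_1)|}.$$
The last fraction is at most $\sin(\nu(1+2\delta))/(\sin\nu\,\cos2\nu\delta)=1+O(\delta)$. If $v=0$, there is no pole. Hence, for large $\Lambda$,
$$|\mathcal L(F_n)|\le2\pi(1+O(\delta))V_ne^{-\Lambda}.\tag{7}$$

Choose $\Lambda$ by $V(\Lambda)=V_n$, and put $r=F_n-F^0$. Given $\epsilon>0$, take $\delta$ small. Then (6) and (7) give, for large $n$,
$$|\mathcal L(r)|\ge2\pi(1-\omega-\epsilon)|a_*|G_0e^{-\omega\Lambda}.\tag{8}$$

Since $\nu'>2\nu$, we have $|G(u)|\le C\exp(-c|Z(u)|^{2+c})$ for real $u$. Also $|r|\le Cn^3$. The part of $\mathcal L(r)$ where $|Z(u)|>L_n/2$ is therefore smaller than every negative power of $n$, and it is negligible in (8).

For the remaining part, rotate the integral so that it is real and positive. As $r$ is real, only the real part of the rotated kernel contributes. By Cauchy–Schwarz, the squared modulus of this part is at most
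$$\Big(\int_{|t|\le L_n/2}r^2q\,dt\Big)\Big(\frac12\int\frac{|G|^2}{Q}\,du+\frac12\Big|\int e^{2i\Lambda u}\frac{G^2|\kappa|^2}{\kappa^2Q}\,du\Big|\Big).$$
The second factor is at most $(1-\omega)/2+o(1)$, by $|G|^2/Q\le P$ and the Riemann–Lebesgue lemma. Compare with (8), use (2), and let $\epsilon\to0$. ∎

For general $d$, put
$$\Delta_n(V)=\inf_{F\in\mathcal C(V)}\int_{\|x\|\le L_n}(F-F^0)^2q\,dx .$$

**Lemma 3.4.** *Let $\epsilon>0$. For large $n$, uniformly in $\log n\le V\le n^3$,*
$$\Delta_n(V)\ge\begin{cases}c\,V^{-2\alpha-\epsilon}&\text{in case (i) of the theorem,}\\ (\Gamma-\epsilon)V^{-2\alpha}&\text{in case (ii),}\\ c\,V^{-2\alpha}&\text{in case (iii).}\end{cases}$$

*Proof.* It suffices to consider arbitrary sequences $V_n$ in this range and $F_n\in\mathcal C(V_n)$. The case $d=1$ is Lemma 3.3. For $d\ge2$, restrict all functions to the lines $x'+te$ with $x'\perp e$. A unit $(b,w)$ becomes $(b+w^Tx',w^Te)$. The first true unit becomes $(b_1^0,\|w_1^0\|)$ on every line.

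If $B=\infty$, restriction preserves admissibility and H-2. In case (ii), apply Lemma 3.3 on each line with density $q_e$, and integrate in $x'$ by Fatou's lemma. In case (iii), do the same after replacing $q$ by its Gaussian lower bound from H-1.

If $B<\infty$, use this lower bound and only the lines with $\|x'\|\le\delta$. By Cauchy–Schwarz, the restriction of an admissible unit is admissible for the bounds $B'=(B^2+W^2\delta^2)^{1/2}$ and $W$. By continuity and monotonicity of the index, the restriction of $F^0$ satisfies H-2 for $B'$ when $\delta$ is small. Its smallest index tends to $\omega$ as $\delta\to0$. Lemma 3.3 and Fatou's lemma give the first bound. ∎

### 3.3 Upper bound for the approximation error

We begin with a rough estimate, which disposes of every pole except the lowest pair. Call a real function $f$ a *series of level $y$* if $f=f_0+\sum_{j\ge1}f_j$, where:

- $f_0$ is constant, and $|f_j(t)|\le C(1+|t|)/j^2$ on $\mathbb R$;
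- $f_j$ is a sum of at most $C$ terms $c_p/(t-p)$, with $|c_p|\le C$, $|p|\ge j/C$ and $|\operatorname{lev}p|\ge y$;
- if $B=\infty$, the poles also satisfy $|\Re p|\le C$.

By (3), a nonconstant real unit is a series whose level is its index.

**Lemma 3.5.** *Let $f$ be a series of level $y\le1$, let $0<y'<y$, and let $e'$ be a unit vector. The $L^2(q)$ distance from $f(e'^Tx)$ to $\mathcal C(V)$ is $O(V^{-y'/(1-y')})$.*

*Proof.* If $B=\infty$, the hypothesis also holds for a large finite $B$ and a slightly smaller $y$. We may therefore assume $B<\infty$.

Put $T=e'^TX$, and let $\psi$ be real with $E\psi(T)^2\le1$. Suppose that $\tau\in(0,1]$ bounds $|E\psi(T)\phi(b+vT)|$ for all admissible $(b,v)$. In particular $|E\psi(T)|\le2\tau$. It suffices to prove, uniformly in $\psi$, that
$$|E\psi(T)f(T)|\le C\tau^{y'}.\tag{9}$$
Indeed, by the Hahn–Banach theorem the distance is then at most $\sup_{\tau}(C\tau^{y'}-V\tau)$, which has the stated order.

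Let $H(z)=E[\psi(T)/(T-z)]$ and $\tau_1=\tau(1+\log(1/\tau))$. We apply Möbius inversion to (3), as Chen [12] does for related kernels. The double series converges absolutely. For $z=t_0+is$ with $s>0$, we get
$$\Re\frac1{t-z}=\frac\pi{2s}\sum_{j\ge1\text{ odd}}\frac{\operatorname{mob}(j)}{j}\Big[\phi\Big(\frac{\pi(t-t_0)}{js}\Big)-\frac12\Big],$$
where $\operatorname{mob}$ is the Möbius function.

If $\operatorname{lev}z\ge1$, all these units are admissible. The scalar product of $\psi$ with the $j$th bracket is then at most $\min(2\tau,C/j)$ in modulus. Hence $|\Re H(z)|\le C\tau_1/\Im z$ on $\{\operatorname{lev}\ge1\}$.

By (G3) and the interior gradient estimate for harmonic functions, $|H'(z)|\le C\tau_1/(\Im z)^2$ on $\{\operatorname{lev}\ge1+\delta\}$. Integrate vertically from infinity, where $H$ vanishes, and use $|z|\le C\,\Im z$. This gives $|zH(z)|\le C\tau_1$ on that set.

On $\{\operatorname{lev}\ge\delta\}$, the function $zH(z)=E[\psi(T)T/(T-z)]-E\psi(T)$ is bounded by $C$. The three-lines theorem in the variable $\xi=Z^{-1}(z)$ now yields
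$$|H(p)|\le C\tau_1^{\,y-\delta}/|p|\qquad\text{whenever }|\operatorname{lev}p|\ge y.$$
The lower half-plane is covered by conjugation. Thus $|E\psi(T)f_j(T)|\le C\min(\tau_1^{y-\delta}/j,\ 1/j^2)$. Summing over $j$, with $\delta<y-y'$, proves (9). ∎

**Lemma 3.6.** *Assume H-1 and H-2, and let $\epsilon>0$. For large $V$ there is $F\in\mathcal C(V)$ such that $F^0-F=r_1+r_2$, with*
$$\|r_1\|_2^2\le(\Gamma+\epsilon)V^{-2\alpha},\qquad \|r_1\|_\infty=O(V^{-\alpha}),\qquad \|r_2\|_2=o(V^{-\alpha}).$$

*Proof.* Write $t=e^Tx$ and $g(t)=2\Re[a_*\phi_{\xi_0}(t)]$.

**Step 1: reduction to $g$.** We locate the poles (4) of $\phi_{\xi_0}$. By (G2), the level of $p_j(\xi_0)$ is at least $\omega+y_3-1$ for $j\ge3$. For $j\le-1$,
$$|\operatorname{lev}p_j(\xi_0)|\ge\min(2-\omega,\ \omega+y_*-1),$$
where we also use $Z(\xi)=Z(-2iy_*-\xi)$ when $B<\infty$. Both bounds exceed $\omega$.

Since $\Re\kappa(\xi_0)>0$, we also have $|\Im p_j(\xi_0)|\ge c|j|$. The $j$th term of (3) for $\phi_{\xi_0}$ is therefore $O((1+|t|)/j^2)$.

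The choice of $a_*$ makes the poles at $Z(\xi_0)$ and its conjugate cancel in $a_1^0\phi(b_1^0+\|w_1^0\|t)-g(t)$. This function is thus a series of level greater than $\omega$. By H-2, so is each other true unit, along its own direction. By Lemma 3.5, $F^0-g$ is within $o(V^{-\alpha})$ of $\mathcal C(\epsilon V)$. This error is $r_2$, and it remains to approximate $g$.

**Step 2: a nearly extremal kernel.** Let $G_\delta$ be the outer function of $\sqrt{P(Q+\delta)}$ in the strip of height $1$. The only pole of $P$ in this strip is $\xi_0$, with residue $1/(2\pi i)$. So
$$N_\delta(\xi)=2\pi i\,(\xi-\xi_0)P(\xi)\,G_\delta(\xi_0)/G_\delta(\xi)$$
is holomorphic there, and $N_\delta(\xi_0)=1$.

From $P(Q+\delta)\ge ce^{-\pi|u|}$ we get $|1/G_\delta(\xi)|\le Ce^{\pi|\Re\xi|/2}$, and hence $|N_\delta(\xi)|\le Ce^{-|\Re\xi|}$. The function $U_\delta=N_\delta/(\xi-\xi_0)$ satisfies
$$\int|U_\delta(u)|^2Q\,du\le4\pi^2(1-\omega)|G_\delta(\xi_0)|^2,\qquad\int|U_\delta(u+i)|\,du=2\pi\omega|G_\delta(\xi_0)|.$$
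Also $|G_\delta(\xi_0)|\to G_0$ as $\delta\to0$.

Convolve $N_\delta$ in the real direction with a narrow Gaussian density. The result is entire and decays exponentially in every horizontal strip. As the Gaussian narrows, it converges to $N_\delta$ at $\xi_0$, in $L^2$ on the lower edge, and in $L^1$ on the upper edge. After normalization we obtain such an entire function $N$, with $N(\xi_0)=1$, for which $U=N/(\xi-\xi_0)$ satisfies
$$\int|U(u)|^2Q\,du\le4\pi^2(1+\epsilon)(1-\omega)G_0^2,\qquad\int|U(u+i)|\,du\le2\pi(1+\epsilon)\,\omega G_0.\tag{10}$$

**Step 3: a contour formula.** Fix $\delta'\in(0,y_3-1)$. By (4),
$$\Im p_j(u+iy)=\rho_j\,\frac{\pi\cosh(\nu u)\,\sin\nu(y-1+y_j)}{W\sin\nu}.$$
For $-\delta'\le y\le1$, this vanishes only when $j=1$ and $y=0$. So for real $t$, the function $\xi\mapsto\phi_\xi(t)$ has exactly one pole in this strip. It lies at $u_t=Z^{-1}(t)$ and has residue $-\kappa(u_t)/Z'(u_t)$.

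On the lines $y=-\delta'$ and $y=1/2$, we have $|t-p_j|\ge c|\kappa|$ for all $j$. Hence $\phi_\xi(t)$ is bounded on these lines, uniformly in real $t$.

Apply the residue theorem to $e^{-i\Lambda(\xi-\xi_0)}U(\xi)\phi_\xi(t)$ between the heights $-\delta'$ and $1$. Multiply by $2a_*$ and take real parts. With $M(u)=ia_*U(u+i)/\pi$, we obtain, uniformly in $t$,
$$g(t)=e^{(1-\omega)\Lambda}\int\Re\big[M(u)e^{-i\Lambda(u-u_0)}\big]\phi_{u+i}(t)\,du+e^{-\omega\Lambda}\big(R_\Lambda(t)+o(1)\big),\tag{11}$$
where
$$R_\Lambda(t)=2\Re\Big[a_*e^{-i\Lambda(u_t-u_0)}\,\frac{U(u_t)\kappa(u_t)}{Z'(u_t)}\Big].$$
The functions $R_\Lambda$ are uniformly bounded. By the Riemann–Lebesgue lemma,
$$\int R_\Lambda^2\,q_e\,dt\longrightarrow2|a_*|^2\int|U|^2Q\,du.\tag{12}$$

**Step 4: reducing the variation.** We concentrate the oscillating density in (11) near its peaks. Let $K_J$ be the Fejér kernel of degree $J-1$ and mean $1$, and put
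$$\Psi(s)=\frac{K_J(s)-K_J(s+\pi)}{4(1-1/J)}=\cos s+\sum_{3\le j<J}c_j\cos js .$$
Replacing the difference by a sum bounds $|\Psi|$ by a trigonometric polynomial of mean $J/(2J-2)$. By the Riemann–Lebesgue lemma,
$$\limsup_{\Lambda\to\infty}\int|M|\,\big|\Psi(\arg M-\Lambda(u-u_0))\big|\,du\le\frac J{2J-2}\int|M|\,du.$$

Fix $J$ large. Approximate each $|M|e^{ij\arg M}$ in $L^1$ by an entire function $M_j$ that decays exponentially in horizontal strips. Define
$$m_\Lambda(u)=e^{(1-\omega)\Lambda}\,\Re\Big[Me^{-i\Lambda(u-u_0)}+\sum_{3\le j<J}c_jM_je^{-ij\Lambda(u-u_0)}\Big].$$
By (10), $\int|m_\Lambda|\le(1+O(\epsilon))V(\Lambda)$ for large $\Lambda$.

The added harmonics have a negligible effect on the network. Indeed, shifting $u$ to $u-i/2$ shows that they contribute $O(e^{(1-\omega-3/2)\Lambda})=o(e^{-\omega\Lambda})$ to $\int m_\Lambda(u)\phi_{u+i}(t)\,du$, uniformly in $t$.

Put $r_1=g-\int m_\Lambda(u)\phi_{u+i}\,du$. By (2) and (10)–(12),
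$$\|r_1\|_2^2\le(1+O(\epsilon))\,\Gamma\,V(\Lambda)^{-2\alpha},\qquad\|r_1\|_\infty=O(V(\Lambda)^{-\alpha}).$$
Choose $\Lambda$ with $V(\Lambda)=(1-O(\epsilon))V$, so that the total variation, including that of Step 1, is at most $V$. Renaming $\epsilon$ completes the proof. ∎

### 3.4 Behavior of the penalized likelihood

Put $\hat r=\hat F-F^0$ and $\hat V=\max(A(\hat k+2),\log n)$, so that $\hat F\in\mathcal C(\hat V)$.

**Lemma 3.7.** *Let $F_n\in\mathcal C(V_n)$ be deterministic, with $1\le V_n\le n$. With probability tending to $1$, we have $\hat V\le n^3$ and*
$$n\|\hat r\|_n^2\ge(1-o(1))\,n\Delta_n(\hat V)-1,\tag{13}$$
$$(1-o(1))\frac{n\|\hat r\|_n^2}{2\sigma^2}+\frac{\lambda_n\hat V}A\le(1+o(1))\frac{n\|F_n-F^0\|_n^2}{2\sigma^2}+\frac{\lambda_nV_n}A+n^{o(1)}.\tag{14}$$

*Proof.* Comparison with the zero network gives $\lambda_n(\hat k-1)\le\sum Y_m^2/(2\sigma^2)=O_P(n)$. Hence $\hat V\le n^3$ with probability tending to $1$.

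Let $\bar W$ bound the norms of the admissible and true input weights. Tile $\mathbb R^d$ by cubes of diameter $\pi/(4\bar W)$, and keep those meeting the ball of radius $\log^2n$. By H-1, they contain the whole sample with probability tending to $1$.

Let $\mathcal P_n$ be the space of functions that are polynomials of degree at most $d_n=\lceil10\log_2n\rceil$ on each kept cube. Its dimension $D_n$ is at most a power of $\log n$. Let $\Pi f\in\mathcal P_n$ be the Taylor expansion of $f$ at the center of each cube.

Since $|\phi(z)|\le1$ for $|\Im z|\le\pi/2$, Cauchy's estimates give $|f-\Pi f|\le2^{-d_n}$ on the kept cubes for every admissible or true unit $f$. Therefore, on these cubes,
$$|r-\Pi r|\le n^{-6}\qquad\text{for all }r=F-F^0,\ F\in\mathcal C(n^3).\tag{15}$$

*The empirical norm.* We compare Gram matrices, as in [14]. Restrict $\mathcal P_n$ to the cubes meeting $\{\|x\|\le L_n\}$, and let $(\varphi_j)$ be an orthonormal basis of this space in $L^2(q)$. On these cubes $q\ge n^{-o(1)}$. Expansion in Legendre polynomials gives $\sup p^2\le C(d_n+1)^{2d}\int p^2dx$ on each cube, for $p\in\mathcal P_n$. Hence $\sum_j\varphi_j^2\le n^{o(1)}$.

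The expected squared Hilbert–Schmidt distance between the empirical Gram matrix and the identity is at most $n^{-1}E(\sum_j\varphi_j^2)^2\to0$. Together with (15), this proves (13).

*The noise.* Given the inputs, project $(\varepsilon_m)$ on the space of vectors $(p(X_m))$, $p\in\mathcal P_n$. The squared norm of the projection has mean at most $\sigma^2D_n$. With probability tending to $1$, all $r$ in (15) therefore satisfy
$$2\Big|\sum_m\varepsilon_mr(X_m)\Big|\le\frac{n\|r\|_n^2}{\log n}+n^{o(1)}.\tag{16}$$

*A competing network.* We discretize by Carathéodory's theorem, as is done for mixtures in [15]. The point $\Pi F_n/V_n$ lies in the convex hull of the points $\pm\Pi f$, with $f$ admissible. So there is a combination $F$ of $D_n+1$ admissible units, with total absolute weight at most $V_n$, such that $\Pi F=\Pi F_n$.

Split each weight into pieces of size at most $A$. Then $F$ is realized in $\Theta_k$ for some $k\le V_n/A+D_n+1$, and $\|F-F_n\|_n\le2n^{-6}$. The inequality $T_n(\hat k)\ge T_n(k)$, together with (16) and H-3, gives (14). ∎

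**Proof of Theorem 3.1.** Take
$$V_n=\omega|a_*|\Big(\frac{8\pi^2A|a_*|S\,n}{\sigma^2\lambda_n}\Big)^\gamma=n^{\gamma+o(1)}.$$
Since $\gamma=1/(1+2\alpha)$, this choice gives
$$\frac{n\Gamma V_n^{-2\alpha}}{2\sigma^2}=\frac{\lambda_nV_n}{2\alpha A}.$$

Let $F_n$ be given by Lemma 3.6. Apply Chebyshev's inequality to $\|r_1\|_n^2$ and Markov's inequality to $\|r_2\|_n^2$. With probability tending to $1$, we get $\|F_n-F^0\|_n^2\le(\Gamma+2\epsilon)V_n^{-2\alpha}$. Put
$$\hat v=\frac{\hat V}{V_n},\qquad \hat R=\frac{A\,n\|\hat r\|_n^2}{2\sigma^2\lambda_nV_n}.$$
Since $\epsilon$ is arbitrary, (14) gives in all cases
$$\hat R+\hat v\le1+\frac1{2\alpha}+o_P(1).\tag{17}$$

In case (ii), (13) and Lemma 3.4 give $\hat R\ge(1-o_P(1))\,\hat v^{-2\alpha}/(2\alpha)-o(1)$. The function $v+v^{-2\alpha}/(2\alpha)$ attains its minimum $1+1/(2\alpha)$ only at $v=1$. Hence $\hat v\to1$ and $\hat R\to1/(2\alpha)$, which is (ii).

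In case (iii), they give $\hat R\ge c\,\hat v^{-2\alpha}-o(1)$. With (17), this bounds $\hat v$ away from $0$ and $\infty$.

In case (i), they give $\hat R\ge cV_n^{-\epsilon}\hat v^{-2\alpha-\epsilon}-n^{-\gamma/2}$ for every $\epsilon>0$. With (17), both $\hat v$ and $\hat R$ lie between $n^{-O(\epsilon)}$ and $C$, with probability tending to $1$. This proves (i). ∎

**Proof of Proposition 3.2.** Define $\mathcal C(V)$ with the additional constraint $\|w\|\ge\eta$. Lemma 3.4 remains true because this class is smaller. The proof of Lemma 3.7 is unchanged. We only need some polynomial upper bound for the approximation error.

For a true unit, join $(b_j^0,\|w_j^0\|)$ to the interior point $(0,(\eta+W)/2)$ by a segment $(b(s),v(s))$, $0\le s\le1$. Along this segment $v(s)>0$.

On a thin complex neighborhood of $[0,1]$, the function $\phi(b(s)+v(s)t)$ is holomorphic in $s$ and bounded uniformly in real $t$. Indeed, if the imaginary part of its argument exceeds $\pi/2$ in modulus, then $|t|$ is large, so the real part exceeds $1$ in modulus.

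With $\psi$ and $\tau$ as in Lemma 3.5, the function $s\mapsto E\psi(T)\phi(b(s)+v(s)T)$ is thus holomorphic and bounded by $C$. Its modulus is at most $\tau$ on a fixed subinterval. The two-constants theorem gives (9) for the true unit, with some $y'>0$.

Consequently there is $F_n\in\mathcal C(\sqrt n)$ with $\|F_n-F^0\|_2\le n^{-c}$. By Markov's inequality and (14), $n\|\hat r\|_n^2+\hat V\le n^{1-c'}$ with probability tending to $1$, for some $c'\in(0,1)$. Then (13) and Lemma 3.4 give $\hat V^{-2\alpha-1}\le Cn^{-c'}$, which is the required lower bound. ∎

## 4 Conclusion

Bounding the parameters controls the overfitting caused by redundant units, but the selected architecture is very sensitive to the bound. If one true unit lies outside it, BIC imitates that unit with a polynomially growing number of admissible ones. The proof shows why: a polylogarithmic number of distinct units suffices, but their output weights must be polynomially large, so bounded units have to be repeated. The selected number then reflects the distance to the parameter set rather than the true architecture.

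Two refinements are not obtained here: the exact equivalent for $d\ge2$ outside case (ii), and the exact exponent under the constraint $\|w\|\ge\eta$.

## References

[1] J. Rynkiewicz. Consistent estimation of the architecture of multilayer perceptrons. arXiv:0802.3327.

[2] K. Fukumizu. Likelihood ratio of unidentifiable models and multilayer neural networks. *Ann. Statist.* 31:833–851, 2003.

[3] J. Rynkiewicz. Asymptotics for regression models under loss of identifiability. arXiv:1309.3912.

[4] M. Stinchcombe and H. White. Approximating and learning unknown mappings using multilayer feedforward networks with bounded weights. *Proc. IJCNN*, 1990.

[5] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39:930–945, 1993.

[6] B. Li, Z. Shen, H. Yang and S. Zhang. Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710.

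[7] E. J. Hannan and M. Deistler. *The Statistical Theory of Linear Systems*. Wiley, 1988.

[8] V. Kůrková, P. C. Kainen and V. Kreinovich. Estimates of the number of hidden units and variation with respect to half-spaces. *Neural Networks* 10:1061–1068, 1997.

[9] L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT* 60:901–915, 2020.

[10] H. Widom. Extremal polynomials associated with a system of curves in the complex plane. *Adv. Math.* 3:127–232, 1969.

[11] L. Aizenberg. *Carleman's Formulas in Complex Analysis*. Kluwer, 1993.

[12] N.-X. Chen. Modified Möbius inverse formula and its applications in physics. *Phys. Rev. Lett.* 64:1193–1195, 1990.

[13] J. B. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.

[14] A. Cohen, M. A. Davenport and D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13:819–834, 2013.

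[15] S. Ghosal and A. W. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29:1233–1263, 2001.
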